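\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\pr}{{\mathbb P}}
\newcommand{\qr}{{\mathbb Q}}
\newcommand{\ep}{{\mathbb E}}
\newcommand{\II}{{\mathbb I}}
\newcommand{\KK}{{\mathcal K}}
\newcommand{\EE}{{\mathcal E}}
\newcommand{\MM}{{\mathcal M}}
\newcommand{\var}{{\rm Var}\,}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{The dispersion of conservative two-stage group testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In conservative two-stage group testing, a round of pooled tests is followed by an individual test of each item that was not cleared. We ask for the smallest total budget that is exceeded with probability at most $\delta$, optimised over all first-stage designs, when $k=\lceil n^\theta\rceil$ of $n$ items are defective, chosen uniformly at random. Let $\mu$ be the explicit cost arising in the work of M\'ezard and Toninelli, and let $\sigma^2=(1-\log2)(\log2)^{-4}k\log(n/k)$. For every $\theta\in(0,1)$ we show that the optimal budget is $\mu+(1+o(1))\sigma\sqrt{2\log(1/\delta)}$, provided that $\log n\ll\log(1/\delta)\le k/(\log n)^{60}$. For $\theta>2/3$ and fixed $\delta<1/2$ we show that it is $\mu+\sigma\Phi^{-1}(1-\delta)+o(\sigma)$. Both budgets are attained by independent random partitions of the items. The converses make no assumption on the design.
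\end{abstract}

\section{Introduction to two-stage group testing}

Group testing, which goes back to Dorfman \cite{dorfman}, aims to find $k$ defective items among $n$ using tests that report whether a chosen pool contains a defective. A survey is given in \cite{ajs}. One of the simplest useful procedures is the \emph{conservative two-stage} algorithm studied by Aldridge \cite{aldridge}. We perform $T_1$ pooled tests in parallel, clear every item that appears in a negative test, and then test all remaining items individually. The answer is always correct, but the cost is random. It equals $T_1+k+G$, where $G$ counts the \emph{intruding} items, namely the non-defectives that lie in no negative test.

A laboratory with fixed capacity needs to know the chance that this cost exceeds its budget. Yu, Daly and Johnson \cite{ydj} raised this question, and addressed it for Bernoulli designs by approximating $G$ with a negative binomial variable. They also showed that intrusions are positively associated, so that $G$ is more variable than an independent model would predict. However, Bernoulli designs are not optimal even to first order. The underlying question is therefore open: which design should be used for a given budget, and how small can the chance of overspending be made?

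For arbitrary designs, the \emph{mean} cost is well understood. When items are defective independently, M\'ezard and Toninelli \cite{mt} used the FKG inequality to give an explicit lower bound, asymptotic to $k\log(n/k)/(\log2)^2$. Aldridge \cite{aldridge} developed such bounds in the linear regime, and found that the doubly regular designs of Broder and Kumar \cite{bk} come very close to them (see also \cite{tts}). Converses holding with high probability for every design are known for exact non-adaptive recovery \cite{cghl,bps} and for finding a small superset of the defectives \cite{ms}, but these concern the leading term only. D'yachkov, Vorobyev, Polyanskii and Shchukin \cite{dvps} bounded the tail of $G$ from above by random coding, for fixed $k$. None of these results shows whether a carefully built design can fluctuate less than a random one.

In this paper we find the optimal budget to second order in the sparse regime $k=\lceil n^\theta\rceil$. The result, Theorem \ref{thm:main}, is a counterpart of the normal approximation \cite{strassen,ppv} and the moderate deviations theorem \cite{aw} of channel coding. The moderate deviations statement holds for every $\theta$, for failure probabilities that are superpolynomially small but at least $\exp(-k/(\log n)^{60})$. The normal approximation holds for $\theta>2/3$ and fixed failure probabilities below $1/2$. To our knowledge these are the first results to identify the optimal fluctuations of this algorithm over all designs.

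The main difficulty is the converse, because a design is free to have irregular degrees and heavily overlapping tests. We first prove a stability form of the M\'ezard--Toninelli bound, which charges each such feature to the mean. We then let the defectives arrive one at a time, and gently steer them towards tests that are still negative. This raises the number of intruding items at an entropy cost that we can compute to leading order. Change of measure is classical in converse proofs, and our choice of steering is modelled on the entropy-minimising drift of F\"ollmer (see \cite{lehec}).

The paper is organised as follows. Section \ref{sec:notation} fixes notation and studies the cost of a single item. Section \ref{sec:main} states the theorem, proves achievability and sets out the converse. Section \ref{sec:implications} gives consequences, and Section \ref{sec:conc} lists what remains open. The longer proofs are in the appendices.

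\section{Notation and definitions}\label{sec:notation}

\subsection{Group testing setup}

Fix $\theta\in(0,1)$ and put
\[
k=\lceil n^\theta\rceil,\qquad p=k/n,\qquad q=1-p,\qquad w=\log n,\qquad T_0=\frac{k\log(n/k)}{(\log2)^2}.
\]
Logarithms are natural unless a base is shown, and limits are as $n\to\infty$. We write $a\lesssim b$ for $a=O(b)$. Implied constants and $o(1)$ terms are uniform over designs, items and tests.

The defective set $\KK$ is uniform among the $k$-subsets of $\{1,\ldots,n\}$. A \emph{design} is any list of $T_1$ tests, and we identify a test $t$ with the set of items in it.

\begin{definition}
The \emph{cost} of a design is $W=T_1+k+G$. We write $T^*(\delta)$ for the smallest $T$ such that some design has $\pr(W>T)\le\delta$.
\end{definition}

By averaging, allowing random designs does not change $T^*(\delta)$.

\subsection{The cost of an item}

A \emph{type} is a list $\mathbf s=(s_1,\ldots,s_r)$ of integers in $[1,n]$, thought of as the sizes of the tests containing an item. Following \cite{mt}, we share the cost of each test equally among its members, and define
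\[
\pi(\mathbf s)=\prod_{j=1}^r(1-q^{s_j-1}),\qquad
c(\mathbf s)=\sum_{j=1}^r\frac1{s_j}+p+q\pi(\mathbf s),\qquad
\tau=\min_{\mathbf s}c(\mathbf s).
\]
The two quantities in our theorem are
\begin{equation}\label{eq:musigma}
\mu=n\tau\qquad\text{and}\qquad\sigma^2=\frac{1-\log2}{(\log2)^2}\,T_0 .
\end{equation}

For $s\ge2$ let $\beta(s)=-\log(1-q^{s-1})$, and let $f=\max_{2\le s\le n}s\beta(s)$. Put $y(\mathbf s)=qf\pi(\mathbf s)$ and $A=\lceil40w/p\rceil$.

\begin{definition}
A size $s$ is \emph{regular} if $|ps-\log2|\le w^{-1/4}$. A type is \emph{standard} if all its sizes are regular and $|y(\mathbf s)-1|\le w^{-1/4}$.
\end{definition}

\begin{lemma}\label{lem:types}
For large $n$ the following hold.
\begin{enumerate}
\item We have $\mu=T_0+O(k)$, and every type of minimal cost is standard.
\item A standard type has $r=(1+o(1))\log_2(1/p)$ and $q\pi=(1+o(1))p/(\log2)^2$.
\item A non-standard type with all sizes at most $A$ has $p+q\pi\lesssim w\,(c-\tau)$.
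\end{enumerate}
\end{lemma}

\begin{proof}
The function $\varphi(x)=-x\log(1-e^{-x})$ vanishes at $0$ and $\infty$, and has a unique, non-degenerate maximum $(\log2)^2$ at $x=\log2$. With $x=ps$, we have $ps\beta(s)=\varphi(x)+O(p)$ on compact subsets of $(0,\infty)$, and $ps\beta(s)\le2\varphi(x/2)$ for all $s\ge2$. Hence $pf=(\log2)^2+O(p)$. Moreover, $e(s):=(1-s\beta(s)/f)/s$ is non-negative, and $se(s)$ is of order $\min\{1,(x-\log2)^2\}$ up to an additive $O(p)$. Part 2 is now immediate from the definition.

A type containing the size $1$ has $\pi=0$ and $c\ge1$, so we may disregard it. For any other type,
\begin{equation}\label{eq:costid}
c=\tau_0+\sum_je(s_j)+\frac{y-1-\log y}{f},\qquad \tau_0=p+\frac{1+\log(qf)}f .
\end{equation}
Take $r=\lceil\log_2(qf)\rceil$ equal sizes $s$, with $r\beta(s)=\log(qf)+O(wp)$. Then $ps=\log2+O(1/w)$, so \eqref{eq:costid} gives $\tau_0\le\tau\le\tau_0+O(p/w)$. In particular $\mu=T_0+O(k)$.

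Now take a non-standard type. If $|y-1|>w^{-1/4}$, then \eqref{eq:costid} gives $c-\tau\gtrsim pw^{-1/2}(1+y)$. Otherwise $q\pi\lesssim p$ and some size $s$ is not regular. Let $x_0$ be a large constant. If $ps\le x_0$, then $e(s)\gtrsim pw^{-1/2}$, and so $c-\tau\gtrsim pw^{-1/2}$. If $ps>x_0$, then deleting $s$ from the type changes its cost by $-1/s+O(pe^{-ps/2})\le-1/(2s)$, so $c-\tau\ge1/(2s)$. These bounds prove part 3 and complete part 1.
\end{proof}

\subsection{Probabilistic tools}

We use four standard results. \emph{Harris's inequality} \cite{harris} states that increasing events in a product space are positively correlated. The \emph{Efron--Stein inequality} \cite{blm} states that a function $F$ of independent variables has $\var F\le\sum_j\ep(F-F^{(j)})_+^2$, where $F^{(j)}$ is obtained by resampling the $j$th variable.

For the other two, let $Z$ be a martingale starting at zero, in discrete or continuous time, with jumps of size at most $b$ and total predictable variation $\langle Z\rangle$. \emph{Freedman's inequality} \cite{freedman,vdg} states that
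\[
\pr(\sup Z\ge x,\ \langle Z\rangle\le v)\le\exp\left(-\frac{x^2}{2(v+bx/3)}\right).
\]
In particular, outside an event of probability $n^{-20}$, $\langle Z\rangle\le v$ implies $\sup|Z|\lesssim\sqrt{vw}+bw$. The \emph{martingale central limit theorem} \cite{hh,ls} states that if $s$ is deterministic, $b=o(s)$ and $\langle Z\rangle/s^2\to1$ in probability, then the final value of $Z/s$ converges in law to $N(0,1)$.

\section{Main results}\label{sec:main}

We write $\Phi$ for the standard normal distribution function, and $\ell=\log(1/\delta)$.

\begin{theorem}\label{thm:main}
Let $k=\lceil n^\theta\rceil$, and let $\mu$ and $\sigma$ be given by \eqref{eq:musigma}.
\begin{enumerate}
\item[(a)] Let $\theta\in(0,1)$. If $\ell/\log n\to\infty$ and $\ell\le k/(\log n)^{60}$, then
\[
T^*(\delta)=\mu+(1+o(1))\,\sigma\sqrt{2\log(1/\delta)} .
\]
\item[(b)] Let $\theta\in(2/3,1)$. If $\delta\in(0,1/2)$ is fixed, then
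\[
T^*(\delta)=\mu+\sigma\Phi^{-1}(1-\delta)+o(\sigma).
\]
\end{enumerate}
\end{theorem}

The theorem combines Propositions \ref{prop:ach}, \ref{prop:mod} and \ref{prop:clt} below. The value of $\sigma$ has a simple interpretation. In a good design the number of positive tests has variance about $(1-\log2)T_0/4$, and each additional positive test creates about $2/\log2$ intruding items.

\subsection{Random partition designs}

Fix a type $(s_1,\ldots,s_r)$ of minimal cost. In round $j$, form $\lceil n/s_j\rceil$ pools with $s_j$ slots each, and place the items in distinct slots uniformly at random. The $r$ rounds are independent, and together form the first stage. This is the design of \cite{bk}, except that the pool size may depend on the round.

\begin{proposition}\label{prop:ach}
For every $\theta\in(0,1)$, this design attains the budget in Theorem \ref{thm:main}(a) under the stated conditions on $\ell$. It also attains the budget in Theorem \ref{thm:main}(b), for every $\theta\in(0,1)$ and every fixed $\delta\in(0,1)$.
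\end{proposition}

\begin{proof}
Let round $j$ have $n_j$ slots and $N_j$ positive pools. A proportion $b_j=(s_jN_j-k)/(n_j-k)$ of the slots not holding a defective lie in positive pools. Given the slots of the defectives, any $m$ specified non-defectives all intrude with probability at most $\prod_jb_j^m$. So the $m$th falling moment of $G$ is at most $M^m$, where $M=(n-k)\prod_jb_j$. The Poisson Chernoff bound therefore applies, and gives
\begin{equation}\label{eq:poisson}
\pr(G\ge M+x\mid M)\le\exp\big(-x^2/(2(M+x))\big).
\end{equation}

Since $\ep b_j=1-\prod_{l=1}^{s_j-1}(1-k/(n_j-l))=(1-q^{s_j-1})(1+O(1/k))$, the quantity $\overline M=(n-k)\prod_j\ep b_j$ satisfies $T_1+k+\overline M=\mu+O(w)$. Also $M\le\overline M\exp(Z/\overline M)$, where
\[
Z=\overline M\sum_j\Big(\frac{b_j}{\ep b_j}-1\Big)=\sum_ja_j(N_j-\ep N_j).
\]
By Lemma \ref{lem:types}, $\overline M=(1+o(1))k/(\log2)^2$ and $a_j=2/\log2+o(1)$.

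Reveal the slots of the defectives one at a time, round by round. In round $j$, let $E_l$ pools be negative after $l$ steps. The next step lowers this count with probability $\xi_l=s_jE_l/(n_j-l)$. Hence $g_lE_l$ is the Doob martingale of the final count, where
\[
g_l=\prod_{l'=l}^{k-1}\Big(1-\frac{s_j}{n_j-l'}\Big)=2^{-(1-l/k)}+o(1).
\]
Its increments are at most $1$, with conditional variance $g_{l+1}^2\xi_l(1-\xi_l)$. Outside an event of probability $\exp(-\Omega(k/w^2))$, Freedman's inequality gives $\xi_l=2^{-l/k}+o(1)$ for all steps and rounds. In that case
\[
\langle Z\rangle=(1+o(1))\frac{4r}{(\log2)^2}\cdot\frac k4\int_0^1(2^u-1)\,du=(1+o(1))\sigma^2 .
\]

For (a), fix $\gamma>0$ and put $x=(1+\gamma)\sigma\sqrt{2\ell}=o(k)$. Freedman's inequality gives $\pr(Z>x)=o(\delta)$. When $Z\le x$ we have $M\le\overline M+(1+o(1))x$, and by \eqref{eq:poisson} the chance that $G>M+\gamma x$ is then $\exp(-\Omega(w\ell))=o(\delta)$. Now let $\gamma\to0$. For (b), the martingale central limit theorem shows that $Z/\sigma$ is asymptotically standard normal, and \eqref{eq:poisson} gives $G\le\overline M+Z+o_\pr(\sigma)$.
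\end{proof}

\subsection{The structure of nearly optimal designs}\label{sec:structure}

We turn to the converse. Only budgets $T\le(1+o(1))T_0$ are of interest, and a design with $T_1+k>T$ always fails. So from now on we fix an arbitrary design with $T_1\le(1+o(1))T_0$.

We first \emph{prune} it. Delete all tests with more than $A$ items. Let $R=\lceil2\tau A\rceil$, which is of order $w^2$. Call an item \emph{exempt} if it lies in more than $R$ of the remaining tests, and remove it from all but $R$ of them. Finally discard empty tests. From now on, \emph{test} means one of the $T'\le T_1$ pruned tests, and $s_t=|t|\le A$. Each item $i$ lies in $r_i\le R$ tests. A non-exempt item has a type, and we write $\pi_i$ for the value of $\pi$ on it. For exempt items we put $\pi_i=0$.

For a set $S$ of items, let $D_i=1$ if $i$ is non-exempt and every test containing $i$ meets $S\setminus\{i\}$, and let $D_i=0$ otherwise. Put $G'(S)=\sum_{i\notin S}D_i$. If all the deleted tests are positive, then $G\ge G'(\KK)$.

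Let $S$ contain each item independently with probability $p$. The \emph{excess} of the design is
\[
\EE=T'+k+\ep G'(S)-\mu=\sum_i\EE_i,\qquad
\EE_i=\sum_{t\ni i}\frac1{s_t}+p+q\,\ep D_i-\tau .
\]
As in \cite{mt}, Harris's inequality gives $\ep D_i\ge\pi_i$, so $\EE_i\ge0$ for non-exempt items. An exempt item has $\sum_{t\ni i}1/s_t\ge R/A\ge2\tau$, so it has $\EE_i\ge\tau$.

To describe overlaps, let $\MM_i$ be the set of items $j\ne i$ that share at least two tests with $i$. For $t\ni i$ put
\[
S_{it}=t\setminus(\MM_i\cup\{i\}),\qquad P_{it}=1-q^{|S_{it}|},\qquad\pi_i^\circ=\prod_{t\ni i}P_{it}.
\]
For fixed $i$, the sets $S_{it}$ are disjoint.

\begin{definition}
Let $\eta=w^{-10}$. A test is \emph{good} if its size is regular and it shares at most $\eta/p$ items with each other test of regular size. An item $i$ is \emph{good} if it is non-exempt, its type is standard, all its tests are good, and
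\[
h_i:=p\sum_{j\in\MM_i}\ \prod_{t\ni i,j}P_{it}^{-1}\le\eta .
\]
All other items are \emph{bad}.
\end{definition}

\begin{lemma}\label{lem:structure}
We have $\sum_{i\text{ bad}}(p+q\,\ep D_i)\lesssim w^{22}\EE$. Each good item $i$ has $P_{it}=1/2+o(1)$, $\pi_i^\circ=(1+o(1))\pi_i$ and $\ep D_i-\pi_i^\circ\lesssim\EE_i$.
\end{lemma}
\begin{proof} See Appendix \ref{app:structure}. \end{proof}

\subsection{Steering the defectives}\label{sec:steer}

Let $\lambda=-\log q$. Under $\pr$, give each item an independent Poisson process of arrivals at rate $\lambda$, and let $S(u)$ be the set of items with an arrival by time $u$. Thus $S(1)$ has the law of $S$ above. For good tests $t,t'$ and $0\le u\le1$, define
\[
L_t=\lambda s_t,\qquad C_{tt'}=\lambda|t\cap t'|,\qquad
m_t(u)=e^{-L_t}\big(e^{L_tu}\,\II(t\cap S(u)=\emptyset)-1\big).
\]
Here $L_t=\log2+o(1)$ and $|m_t|\le1$. Under $\pr$, $m_t$ is the centred conditional probability that $t$ is negative at time $1$. All sums involving $m_t$ are over good tests.

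For $0\le\eps\le w^{-30}$, let $\qr_\eps$ be the law under which item $i$ has arrival intensity
\[
\lambda(1+\vartheta_i(u)),\qquad\text{where}\quad\vartheta_i(u)=\eps\sum_{t\ni i}m_t(u-).
\]
Note that $|\vartheta_i|\le\eps R=o(1)$ and $\qr_0=\pr$.

\begin{lemma}\label{lem:quad}
Let $a_t\in[0,3]$ and $v_t\in[-1,1]$ be deterministic. With $\qr_\eps$-probability at least $1-n^{-15}$, the following hold for all $u\in[0,1]$:
\begin{align}
\Big|\sum_{t'\ne t}C_{tt'}a_{t'}m_{t'}\Big|&\le1/w\quad\text{for every good }t,\label{eq:q1}\\
\Big|\sum_tv_tm_t\Big|&\lesssim w^2\sqrt k+\eps kw^3,\label{eq:q2}\\
\lambda\sum_i\Big(\sum_{t\ni i}a_tm_t\Big)^2&=\frac{\log2}4(2^u-1)\sum_ta_t^2+o(kw).\label{eq:q3}
\end{align}
\end{lemma}

\begin{proof}
For any deterministic weights $z_t$, put $b=\max_i\sum_{t\ni i}|z_t|$ and $\|z\|=\sum_t|z_t|$. Each $m_t$ jumps by at most $1$, and has drift at most $\eps R$ in absolute value. So $\sum_tz_tm_t$ has drift at most $\eps R\|z\|$. Its martingale part has jumps at most $b$, and predictable variation at most $2\lambda\sum_i(\sum_{t\ni i}|z_t|)^2\le2b\|z\|$. Hence, with probability at least $1-n^{-20}$,
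\[
\sup_u\Big|\sum_tz_tm_t\Big|\lesssim\sqrt{b\|z\|w}+bw+\eps R\|z\| .
\]
For \eqref{eq:q1} we have $b\lesssim\eta R$ and $\|z\|\lesssim R$, and we take a union bound over $t$. For \eqref{eq:q2} we have $b\le R$ and $\|z\|\lesssim kw$.

By \eqref{eq:q1}, the left side of \eqref{eq:q3} is $\sum_tL_ta_t^2m_t^2+O(k)$. Since $m_t(u)$ takes only two values,
\[
m_t^2=e^{-2L_t}(e^{L_tu}-1)+e^{-L_t}(e^{L_tu}-2)m_t=\frac{2^u-1}4+\frac{2^u-2}2\,m_t+o(1).
\]
Applying \eqref{eq:q2} with weights $a_t^2/9$ completes the proof.
\end{proof}

Integrating \eqref{eq:q3} will give the entropy cost of steering, while \eqref{eq:q1} shows that each good test responds almost as if the others were absent. This yields the first converse.

\begin{proposition}\label{prop:mod}
Under the assumptions of Theorem \ref{thm:main}(a), if a design has $\pr(W>T)\le\delta$ then $T\ge\mu+(1-o(1))\sigma\sqrt{2\ell}$.
\end{proposition}
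\begin{proof} See Appendix \ref{app:mod}. \end{proof}

\subsection{Normal approximation}

When $\delta$ is fixed, a lower bound on a mean is not enough, since the mean might be carried by rare events. However, after pruning, one defective can affect only $O(w^3/p)$ items. For $\theta>2/3$ this is much smaller than $\sigma$, and the fluctuations due to bad items are outweighed by their contribution to the excess.

\begin{proposition}\label{prop:clt}
Let $\theta>2/3$ and fix $z\ge0$. Every sequence of designs satisfies $\pr(W>\mu+z\sigma)\ge1-\Phi(z)-o(1)$.
\end{proposition}
\begin{proof} See Appendix \ref{app:clt}. \end{proof}

\section{Implications for group testing algorithms}\label{sec:implications}

Inverting Theorem \ref{thm:main} gives the best failure probability for a given budget.

\begin{corollary}
Let $\delta^*(z)$ be the minimum of $\pr(W>\mu+z\sigma)$ over all designs, where $z>0$. If $z^2/\log n\to\infty$ and $z^2\le k/(\log n)^{60}$, then $\delta^*(z)=\exp(-(1+o(1))z^2/2)$. If $\theta>2/3$ and $z$ is fixed, then $\delta^*(z)\to1-\Phi(z)$.
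\end{corollary}

In these ranges we can also say how the budget should be divided, a question posed in \cite{ydj}. The design of Proposition \ref{prop:ach} does not depend on $\delta$. It is therefore optimal, to second order, to choose the first stage by minimising $c(\mathbf s)$ and to spend the whole safety margin on the second stage. That stage needs about $k+k/(\log2)^2$ tests on average, with fluctuations on the scale $\sigma\approx1.153\sqrt{k\log(n/k)}$.

The converse also describes the successful designs. In the setting of Theorem \ref{thm:main}(a), Step 2 of Appendix \ref{app:mod} shows that any design meeting the budget $\mu+2\sigma\sqrt\ell$ has only $o(n)$ bad items. So, after pruning, almost every item lies in about $\log_2(n/k)$ tests, each of size about $(n/k)\log2$ and with small mutual overlaps.

These statements concern conservative algorithms only. If items may be declared non-defective without appearing in a negative test, then two stages can reach the counting bound with vanishing error probability \cite{scarlett}.

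\section{Conclusion}\label{sec:conc}

We have found the second-order term in the optimal budget for conservative two-stage testing, in the two ranges of Theorem \ref{thm:main}. In those ranges no design improves on independent random partitions.

Several cases are not covered. Our converse for general $\theta$ bounds an expectation, and so needs $\delta$ to be superpolynomially small. We do not treat polynomially small $\delta$, or fixed $\delta$ with $\theta\le2/3$. At the other end, the exponent $60$ has not been optimised, but the method does not reach the large deviations scale $\ell\asymp k\log n$. The linear regime is also left open.

\appendix

\section{Proof of Lemma \ref{lem:structure}}\label{app:structure}

For a non-exempt item of type $\mathbf s$ we have $\EE_i=(c(\mathbf s)-\tau)+q(\ep D_i-\pi_i)$, and both terms are non-negative. Call an item \emph{wasteful} if $\EE_i\ge\eta p/50$. Exempt items are wasteful, and so are items of non-standard type, by Lemma \ref{lem:types}. Now let $i$ be non-exempt and of standard type.

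Suppose that $i$ lies in tests $t\ne t'$ with $|t\cap t'|>\eta/p$. The probability that both meet $S\setminus\{i\}$ is
\[
(1-q^{s_t-1})(1-q^{s_{t'}-1})+q^{s_t+s_{t'}-2}\big(q^{1-|t\cap t'|}-1\big).
\]
Using Harris's inequality for the other tests, $\ep D_i\ge\pi_i(1+\eta/2)$. So $i$ is wasteful.

Suppose instead that all tests of $i$ are good. Let $j\in\MM_i$ share $d_j\ge2$ tests with $i$. Then $a:=p\sum_jd_j\lesssim\eta w^2=o(1)$. Hence $P_{it}=1/2+o(1)$ and $\pi_i\ge\pi_i^\circ\ge(1-1.1a)\pi_i$. Put
\[
x_j=\prod_{t\ni i,j}P_{it}^{-1}\ge1.9^{d_j},\qquad X=p\sum_{j\in\MM_i}(x_j-1),
\]
so that $X\ge1.3a$ and $X\ge0.7h_i$. Given $S\cap\MM_i$, the probability that $D_i=1$ is $\pi_i^\circ$ times the product of $P_{it}^{-1}$ over the tests of $i$ that meet $S\cap\MM_i$. Each event $S\cap\MM_i=\{j\}$ has probability at least $0.99p$. Therefore
\[
\ep D_i\ge\pi_i(1-1.1a)(1+0.99X)\ge\pi_i(1+0.13X)\ge\pi_i(1+h_i/20).
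\]
Thus $i$ is wasteful if $h_i>\eta$. Also $\pi_i-\pi_i^\circ\lesssim X\pi_i\lesssim\EE_i$, which proves the claims about good items.

It follows that each bad item is wasteful, or lies in a test of regular size that is not good. Such a test has at most $1/p$ items. More than $\eta/p$ of them are wasteful, namely those in the offending intersection. There are $O(\EE/(\eta p))$ wasteful items, each in at most $R$ tests, so there are $O(R\EE/(\eta^2p))=O(w^{22}\EE/p)$ bad items. Finally, Lemma \ref{lem:types} gives $q\,\ep D_i\lesssim p+w\EE_i$ for every item. \qed

\section{Proof of Proposition \ref{prop:mod}}\label{app:mod}

We may assume that $T_1+k\le T\le\mu+2\sigma\sqrt\ell$. Fix $\gamma\in(0,1)$ and put
\[
\nu^2=\frac{1-\log2}4\,T_0,\qquad\eps=\frac{(1-\gamma)\sqrt{2\ell}}\nu .
\]
Then $\sigma=2\nu/\log2$, and the assumptions on $\ell$ give
\[
\eps\sqrt k\to\infty,\qquad\eps w^{30}\to0,\qquad\sigma\sqrt\ell\asymp\eps kw=o(k).
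\]
Write $G'=G_{\rm good}+G_{\rm bad}$ according to the status of the items counted. Let $H=T-T'-k$, so that $0\le H\lesssim kw$.

\medskip\noindent\textbf{Step 1: returning to exactly $k$ defectives.}
We claim that for $\qr=\pr$ and for $\qr=\qr_\eps$,
\begin{equation}\label{eq:transfer}
(1+o(\eps w))H\ge\ep_\qr G_{\rm good}(S)+(1-\eps w^4)\,\ep_\qr G_{\rm bad}(S)-1,
\end{equation}
where $S=S(1)$. Form a $k$-set $S'$ from $S$ by adding or deleting uniformly random items. Under $\pr$ this set is uniform. Let $F$ be the event that $W>T$ when $\KK=S'$, so that $\pr(F)\le\delta$.

We first bound $\qr_\eps(F)$. By Girsanov's formula for counting processes, the log-likelihood ratio is
\[
\log\frac{d\qr_\eps}{d\pr}=\sum_{\text{arrivals }(i,u)}\log(1+\vartheta_i(u))-\int_0^1\lambda\sum_i\vartheta_i(u)\,du .
\]
Under $\qr_\eps$ its compensator is
\[
\int_0^1\lambda\sum_i\big((1+\vartheta_i)\log(1+\vartheta_i)-\vartheta_i\big)\,du=\Big(\frac12+o(1)\Big)\int_0^1\lambda\sum_i\vartheta_i^2\,du .
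\]
There are at most $(1+o(1))T_0$ good tests, and $\int_0^1(2^u-1)\log2\,du=1-\log2$. So on the event \eqref{eq:q3} with $a_t=1$, the compensator is at most $(1+o(1))\eps^2\nu^2/2=((1-\gamma)^2+o(1))\ell$. On the same event the martingale part has variation $O(\ell)$, and its jumps are $O(\eps R)$. By Freedman's inequality it is $O(\sqrt{\ell w}+\eps Rw)=o(\ell)$ outside a further event of probability $n^{-20}$. Hence
\[
\qr_\eps(F)\le e^{(1-\gamma)\ell}\delta+2n^{-15}\le n^{-10}.
\]

Next we control $X=\big||S|-k\big|/k$. The process $e^{-\lambda(1-u)}(n-|S(u)|)$ runs from $n-k$ to $n-|S|$. Its martingale part has jumps at most $1$ and variation $O(k)$. Under $\pr$ it has no drift. Under $\qr_\eps$ its drift is at most
\[
\Big|\lambda\sum_{i\notin S(u)}\vartheta_i\Big|\le\eps\Big|\sum_tL_tm_t\Big|+\lambda|S|\eps R .
\]
This is always $O(\eps Rk)$. It is $o(\eps k)$ when \eqref{eq:q2} holds and $|S|\le3k$, and these fail with probability $O(n^{-15})$. So under both laws, $\ep_\qr X=o(\eps)$, and the event $\Omega=\{X\le\eps w\}$ has probability at least $1-n^{-10}$.

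Under both laws, $S$ dominates a set containing each item independently with probability $p/2$. On $\Omega$, any $m$ given elements of $S$ are all deleted with probability at most $2^{-m}$. So the probability that $\Omega$ holds and some deleted test misses $S'$ is at most $n(1-p/4)^A\le n^{-9}$. Consequently $\qr(\Omega,\ G'(S')>H)\le n^{-8}$.

An item $i$ counted by $G'(S)$ is still counted by $G'(S')$, provided that $i$ is not added and one chosen element of $S$ in each of its tests is kept. Given $S$, this has probability at least $1-(r_i+1)X$. Good items have $r_i+1\le2w$. So on $\Omega$,
\[
(1-2wX)^{-1}\,\ep[G'(S')\mid S]\ge G_{\rm good}(S)+(1-\eps w^4)G_{\rm bad}(S).
\]
Now take expectations on $\Omega$, using $G'\le n$ and $(1-2wX)^{-1}\le1+4wX$. This proves \eqref{eq:transfer}.

\medskip\noindent\textbf{Step 2: there are few bad items.}
With $\qr=\pr$, \eqref{eq:transfer} gives $H\ge\ep G'(S)-O(\eps kw^5)$. Hence $\EE\le T-\mu+O(\eps kw^5)\lesssim\eps kw^5$. By Lemma \ref{lem:structure},
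\begin{equation}\label{eq:fewbad}
\sum_{i\text{ bad}}(p+q\pi_i)\lesssim\eps kw^{27}=o(k/w^3).
\end{equation}
In particular all but $o(n)$ items are good, and $\sum_iq\pi_i=O(k)$.

\medskip\noindent\textbf{Step 3: the effect of steering on one item.}
We work under $\qr_\eps$, and fix an item $i$ with $\pi_i>0$. Suppose that for each $t\ni i$ we have a deterministic function $\rho_t>0$ with the following property: up to a given stopping time, the total intensity of the items in $t\setminus\{i\}$ is at least $\rho_t(u)$ as long as $t$ has had no arrival. Put $\psi_t(u)=1-\exp(-\int_u^1\rho_t)$ and
\[
U(u)=\II(i\notin S(u))\,e^{-\lambda(1+\eps R)(1-u)}\prod_{t\ni i:\ t\cap S(u)=\emptyset}\psi_t(u).
\]

We claim that $U$ is a submartingale up to the stopping time. The exponential factor compensates for arrivals of $i$. Between arrivals, $\psi_t$ has logarithmic derivative $-\rho_t(1/\psi_t-1)$. An arrival of $j\ne i$ multiplies $U$ by $\prod1/\psi_t\ge1+\sum(1/\psi_t-1)$, where $t$ runs over the previously negative tests containing both $i$ and $j$. Summing over $j$ shows that the drift is non-negative, as claimed.

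Now $0\le U\le1$, and $U(1)=D_i\,\II(i\notin S)$. So $i$ is counted by $G'(S)$ with probability at least $U(0)$, minus the probability of stopping before time $1$.

For a bad item, take $\rho_t=\lambda(s_t-1)(1-\eps R)$ and do not stop. Concavity gives $\psi_t(0)\ge(1-\eps R)(1-q^{s_t-1})$, so $U(0)\ge q\pi_i(1-O(\eps w^4))$.

For a good item, stop when \eqref{eq:q1} first fails with all weights equal to $1$. The total intensity of $t\setminus\{i\}$ is
\[
L_t-\lambda(1+\vartheta_i)+\eps L_tm_t+\eps\sum_{t'\ne t}C_{tt'}m_{t'},
\]
so we may take $\rho_t(u)=L_t-\lambda+\eps\big(L_te^{-L_t}(e^{L_tu}-1)-2/w\big)$. Then
\[
\int_0^1\rho_t=\lambda(s_t-1)+\eps\Big(\frac{1-\log2}2+o(1)\Big).
\]
Since $q^{s_t-1}=1/2+o(1)$, it follows that
\[
U(0)\ge q\pi_i\Big(1+(1-o(1))\,\eps r_i\,\frac{1-\log2}2\Big).
\]

\medskip\noindent\textbf{Step 4: summing over items.}
By \eqref{eq:fewbad}, the total loss from bad items is $o(\eps kw)$. By Lemma \ref{lem:types}, the total gain from good items is at least
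\[
(1-o(1))\frac{k}{(\log2)^2}\cdot\eps\log_2(1/p)\,\frac{1-\log2}2=(1-o(1))\,\eps\sigma\nu .
\]
So the right side of \eqref{eq:transfer} is at least $\sum_iq\pi_i+(1-\gamma-o(1))\sigma\sqrt{2\ell}$. This lower bound is $O(k)$, so dividing it by $1+o(\eps w)$ loses only $o(\sigma\sqrt\ell)$. Therefore
\[
T=T'+k+H\ge\sum_i\Big(\sum_{t\ni i}\frac1{s_t}+p+q\pi_i\Big)+(1-\gamma-o(1))\sigma\sqrt{2\ell}.
\]
Each term of the sum over $i$ is at least $\tau$, and $\gamma$ is arbitrary. \qed

\section{Proof of Proposition \ref{prop:clt}}\label{app:clt}

We work under $\pr$, and write $S=S(1)$. We may assume that $T_1\le\mu+z\sigma$. Since $\theta>2/3$, we have $p\sqrt k\ge n^{4\alpha}$, where $\alpha=(3\theta/2-1)/4>0$.

\begin{lemma}\label{lem:local}
Let $F$ be a sum of at most $n$ terms $F_j\in[0,3]$. Suppose that $F_j$ is determined by the arrivals up to time $2$ of a set $N_j$ of at most $RA+1$ items, and that each item lies in at most $\Delta$ of these sets. Then $\var F\lesssim\Delta w^4\,\ep F+1$.
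\end{lemma}

\begin{proof}
Resampling an item changes $F$ by at most $3\Delta$. It has no effect unless the old or the new copy has an arrival by time $2$. So the Efron--Stein inequality gives
\[
\var F\le3\Delta\sum_j\ep\big[F_j\,(|N_j\cap S(2)|+2\lambda|N_j|)\big].
\]
Here $\lambda|N_j|\lesssim w^3$, and $|N_j\cap S(2)|\le w^4$ with probability at least $1-2^{-w^4}$.
\end{proof}

\noindent\textbf{Step 1: removing the bad items and overlaps.}
For good $i$, let $Y_{it}=\II(S\cap S_{it}\ne\emptyset)$ and $D_i^\circ=\prod_{t\ni i}Y_{it}\le D_i$. Then $\ep D_i^\circ=\pi_i^\circ\lesssim p$. Put $G^\circ=\sum_{i\text{ good}}D_i^\circ\,\II(i\notin S)$.

The difference $G'-G^\circ$ is a sum of indicators, with mean $O(w^{22}\EE)$ by Lemma \ref{lem:structure}. By Lemma \ref{lem:local} with $\Delta=RA+1$, its variance is $O(w^{29}\EE/p+1)$. Its standard deviation is therefore $O(\EE/w+w^{30}/p)=o(\EE+\sigma)$.

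Next, $q\sum_iD_i^\circ-G^\circ=\sum_iD_i^\circ(\II(i\in S)-p)$ has mean zero. The diagonal terms contribute $O(kp)$ to its variance. The covariance of terms $i\ne j$ is $p^2q^2\,\ep[\partial_jD_i^\circ\,\partial_iD_j^\circ]$, where $\partial_j$ is the change caused by adding $j$ to $S\setminus\{j\}$. This is $O(p^3)$, and it vanishes unless $i$ and $j$ share a test. So the variance is $O(kpw)=o(k)$.

\medskip\noindent\textbf{Step 2: linearisation.}
Put $\xi_{it}=Y_{it}/P_{it}-1$, and define $\zeta_i$ by
\[
D_i^\circ=\pi_i^\circ\Big(1+\sum_{t\ni i}\xi_{it}+\zeta_i\Big).
\]
We claim that
\begin{equation}\label{eq:remainder}
\ep\Big(\sum_{i\text{ good}}\pi_i^\circ\zeta_i\Big)^2\lesssim k .
\end{equation}
We use the orthonormal basis $\chi_I=\prod_{l\in I}(p-\II(l\in S))/\sqrt{pq}$. With $o_{it}=(1-P_{it})/P_{it}=1+o(1)$, we have
\[
\xi_{it}=-o_{it}\sum_{\emptyset\ne I\subseteq S_{it}}(p/q)^{|I|/2}\chi_I .
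\]
So $\zeta_i$ involves exactly those $I\subseteq\bigcup_tS_{it}$ that meet at least two of the sets $S_{it}$. The coefficient of such an $I$ is $(p/q)^{|I|/2}\prod(-o_{it})$, with the product taken over the sets that $I$ meets.

For good $i\ne j$, call the disjoint sets $S_{it}\cap S_{jt'}$ \emph{cells}. Give such a cell $e$ the weight
\[
\omega_e=(q^{-|e|}-1)\,o_{it}o_{jt}\quad\text{if }t=t',\qquad\quad\omega_e=4(q^{-|e|}-1)\quad\text{if }t\ne t'.
\]
A set $I$ contributing to $\ep\zeta_i\zeta_j$ lies in the union of the cells and meets at least two of them. Since $\sum_{\emptyset\ne I\subseteq e}(p/q)^{|I|}=q^{-|e|}-1$, grouping by the cells that are met gives
\[
|\ep\zeta_i\zeta_j|\le\prod_e(1+\omega_e)-1-\sum_e\omega_e .
\]
A cell with $t=t'$ has $1+\omega_e\le1/P_{it}$, because $q^{-|e|}-1\le1/o_{jt}$. The remaining cells have total weight $O(\Omega_{ij})$, where
\[
\Omega_{ij}=\sum_{t\ni i,\ t'\ni j,\ t\ne t'}C_{tt'}\lesssim\eta w^2,\qquad p\sum_{j\text{ good}}\Omega_{ij}\lesssim wR .
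\]
We now bound $p\sum_j|\ep\zeta_i\zeta_j|$ for fixed $i$, in four parts.
\begin{itemize}
\item An item $j$ sharing no test with $i$ has $|\ep\zeta_i\zeta_j|\lesssim\Omega_{ij}^2$. These contribute $O(\eta w^5)$.
\item An item sharing one test has $|\ep\zeta_i\zeta_j|\lesssim\Omega_{ij}$. There are $O(w/p)$ of these, contributing $O(\eta w^3)$.
\item The items in $\MM_i$ contribute $O(h_i)=O(\eta)$.
\item The term $j=i$ contributes at most $p/\pi_i^\circ=O(1)$.
\end{itemize}
As $\pi_j^\circ\lesssim p$, summing over $i$ proves \eqref{eq:remainder}.

In the linear part we may replace $Y_{it}$ by $Y_t=\II(S\cap t\ne\emptyset)$. To see this, put
\[
a_t=\sum_{\text{good }i\in t}\frac{q\pi_i^\circ}{P_{it}}\le\frac2{\log2}+o(1),\qquad
F_t=\sum_{\text{good }i\in t}\frac{q\pi_i^\circ}{P_{it}}(Y_t-Y_{it})\in[0,3].
\]
Each $t\setminus S_{it}$ has $O(\eta w/p)$ elements, so $\ep F_t\lesssim\eta w$. Lemma \ref{lem:local} with $\Delta=R$ then gives $\var\sum_tF_t\lesssim\eta w^8k=o(k)$. Since $Y_t-\ep Y_t=-m_t(1)$ and $\sqrt k=o(\sigma)$, Steps 1 and 2 together show that
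\begin{equation}\label{eq:linear}
G'(S)=\ep G'(S)-\sum_ta_tm_t(1)+o_\pr(\sigma+\EE).
\end{equation}

\noindent\textbf{Step 3: returning to exactly $k$ defectives.}
Let $J(u)=|S(u)|$ and $V(u)=J(u)+G'(S(u))$. Then $V(u)$ is a sum of $n$ indicators. Each is increasing in $u$ and depends on at most $RA+1$ items. The mean $M=\ep V(1)$ satisfies $k\le M\le\mu+\EE$. We claim that there is a deterministic $\kappa_V=O(w^4M)$ such that, with probability $1-o(1)$,
\begin{equation}\label{eq:slope}
V(u)=V(1)+\kappa_V(u-1)+O(w^5n^{-\alpha}M/\sqrt k)\quad\text{for all }|u-1|\le w/\sqrt k .
\end{equation}

Consider a configuration of $m\le RA+1$ items in which $d\le w^4$ have arrived. The ratio of its probabilities at times $u$ and $1$ is
\[
\big((1-e^{-\lambda u})/p\big)^de^{-\lambda(u-1)(m-d)}=1+(u-1)l+O(w^8(u-1)^2),
\]
where $l=O(w^4)$ does not depend on $u$. Configurations with $d>w^4$ have total probability at most $2^{-w^4}$. Hence, for a suitable $\kappa_V=O(w^4M)$,
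\[
\ep V(u)=M+\kappa_V(u-1)+O(w^{10}M/k).
\]
Now $|V(u)-V(1)|$ is a sum of indicators with mean $O(w^5M/\sqrt k)$. By Lemma \ref{lem:local} its variance is
\[
O\big(w^{12}M/(p\sqrt k)\big)=O\big(w^{12}n^{-4\alpha}M^2/k\big).
\]
Apply Chebyshev's inequality at $\lceil n^\alpha\rceil$ equally spaced times, with threshold $n^{-\alpha}M/\sqrt k$, and use monotonicity in between. This proves \eqref{eq:slope}. The same argument applies to $J$, with $M=k$ and slope $\kappa_J=nq\lambda=(1+o(1))k$.

Let $u^*$ be the first time that $J(u)=k$, and take $\KK=S(u^*)$, which is a uniform $k$-set. With probability $1-o(1)$, we have $|u^*-1|\le w/\sqrt k$ and all deleted tests are positive, so that $W\ge T'+V(u^*)$. Eliminating $u^*-1$ between the two versions of \eqref{eq:slope}, and using \eqref{eq:linear}, we obtain
\begin{equation}\label{eq:rep}
W\ge\mu+\EE+Z+o_\pr(\sigma+\EE),\qquad Z=-\sum_ta_tm_t(1)+\kappa\,(J(1)-k).
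\end{equation}
Here $\kappa=1-\kappa_V/\kappa_J=O(w^4(w+\EE/k))$ is deterministic.

\medskip\noindent\textbf{Step 4: the central limit theorem.}
By passing to subsequences, we may treat two cases. If $\EE\ge k^{0.9}$, then \eqref{eq:q2} and $\var J(1)\le k$ give $Z=o_\pr(\EE)$. So $\pr(W>\mu+z\sigma)\to1$.

Suppose that $\EE<k^{0.9}$. Then $\kappa=O(w^5)$, and by Lemma \ref{lem:structure} all but $o(n)$ items are good. Lemma \ref{lem:types} gives $\sum_ta_t=(1+o(1))2T_0/\log2$. There are at most $(1+o(1))T_0$ tests, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:varlow}
\frac{1-\log2}4\sum_ta_t^2\ge(1-o(1))\sigma^2 .
\end{equation}

Consider the Doob martingale of $Z$ on $[0,1]$. Put $d_i=\kappa+\sum_{t\ni i}a_te^{-L_t}$, which is deterministic and $O(w^5)$. An arrival of item $i$ at time $u$ causes a jump of
\[
\sum_{t\ni i}a_tm_t(u-)+d_i+O\big(w^5(p+\II(i\in S(u-)))\big).
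\]
The last term changes $\langle Z\rangle$ by $O_\pr(w^{10}kp)=o_\pr(k)$. The cross term between the first two is $2\sum_ta_tm_t\,\lambda\sum_{i\in t}d_i$, which is $O_\pr(w^7\sqrt k)$ uniformly in $u$, by \eqref{eq:q2}. So \eqref{eq:q3} gives
\[
\langle Z\rangle=s^2+o_\pr(\sigma^2),\qquad s^2:=\frac{1-\log2}4\sum_ta_t^2+\lambda\sum_id_i^2 ,
\]
and $s\ge(1-o(1))\sigma$ by \eqref{eq:varlow}. The jumps are $O(w^5)=o(s)$, so $Z/s$ converges in law to $N(0,1)$. Since $\EE\ge0$ and $z\ge0$, \eqref{eq:rep} shows that for every fixed $\gamma>0$,
\[
\pr(W>\mu+z\sigma)\ge\pr(Z>(z+\gamma)\sigma)-o(1)\ge1-\Phi(z+\gamma)-o(1).
\]
Letting $\gamma\to0$ completes the proof. \qed

\end{document}
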